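# Flow Matching Beyond Finite Variance: A Golden-Ratio Threshold for Euler Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler sampler for flow matching is known to converge at first order in total variation when the source is a Student's $t$ distribution with $\nu>2$ degrees of freedom. The known bound is proportional to the source variance. It says nothing for $\nu\le2$, a range that contains the Cauchy source behind Poisson flow generative models. We determine the worst-case error for every $\nu>0$, in every fixed dimension and up to logarithmic factors. With the population velocity field and $N$ steps on a geometric noise grid, the error for $\nu\ge1$ is
$$N^{-\min\{1,\ \nu^2/(\nu+1)\}}.$$
Thus first-order convergence holds exactly when $\nu$ is at least the golden ratio, and the Cauchy source has rate $N^{-1/2}$. For $\nu<1$ the error is $\min\{1,\Delta^{1-\nu}N^{-1/(\nu+1)}\}$, where $\Delta$ is the ratio of the target's radius to the terminal noise level. The upper bounds are polynomial in the dimension and require neither a density nor any moment of the target.

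## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023) generates a sample by drawing a point from a source distribution and moving it along an ODE. Each step of the numerical solver costs one evaluation of the velocity field. The source is the user's choice, so it matters how that choice affects the number of steps.

Zhou, Zheng, Chen and Li (2026) recently analyzed Euler's method for a large class of non-Gaussian sources. After $N$ steps in $\mathbb R^d$, their total variation (TV) bound is $\widetilde O(d/N)$ times the product of the source's total variance and the Lipschitz constant of its score. For an isotropic Student's $t$ source with $\nu>2$ degrees of freedom, this is
$$\widetilde O\Big(\frac{d^2(d+\nu)}{(\nu-2)\,N}\Big).$$

### 1.1 Sources with infinite variance

This bound diverges as $\nu\downarrow2$, yet the sampler is well defined for every $\nu>0$ and every target. The excluded range also contains a known model. Flow matching from a $t_\nu$ source is a reparametrization of the PFGM++ ODE with $\nu$ augmented dimensions (Xu et al., 2023). The original Poisson flow model (Xu et al., 2022) is the Cauchy case $\nu=1$. We therefore ask:

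> *How heavy can the tail of the source be before Euler sampling stops being first order, and what is its rate after that?*

The obvious candidates for the threshold are $\nu=2$, where the variance is lost, and $\nu=1$, where the mean is lost. Neither is correct.

### 1.2 This paper

**Main contributions.** We prove upper and lower bounds on the worst-case TV error over targets, on a geometric noise grid. In every fixed dimension they match up to logarithmic factors. Let $\varphi=(1+\sqrt5)/2$, and let $\Delta$ be the target's radius divided by the terminal noise level.

| Degrees of freedom | Worst-case TV error |
|---|---|
| $\nu\ge\varphi$ | $N^{-1}$ |
| $1\le\nu\le\varphi$ | $N^{-\nu^2/(\nu+1)}$ |
| $0<\nu<1$ | $\min\{1,\ \Delta^{1-\nu}N^{-1/(\nu+1)}\}$ |

The upper bound rests on two facts. The large local errors of Euler's method cancel along a trajectory to all orders. Also, few trajectories ever reach the region where this cancellation fails. The lower bound uses a layered target on which the Euler map folds.

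**Organization.** Section 2 describes the sampler, and Section 3 states the results. Section 4 reviews related work, and Section 5 explains the main ideas. Section 6 proves both theorems, using lemmas proved in the appendix. Section 7 lists open questions.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Phi_\#P$ for a pushforward. Densities are identified with their measures. Constants $C,c>0$ and those in $\asymp$ may depend on $\nu$ and on the grid constant $c_*$ below. They depend on $d$ only in Theorem 2 and its proof.

## 2 Preliminaries

**The source.** Fix $\nu>0$ and put $n=d+\nu$. The source $Z$ has density
$$p_{\sf base}(z)=c_{d,\nu}(1+|z|^2)^{-n/2}.$$
Other locations and scale matrices reduce to this case by an affine change of coordinates. We can write $Z=W/\sqrt S$, where $W\sim\mathcal N(0,I_d)$ and $S$ is an independent chi-squared variable with $\nu$ degrees of freedom. Since $\mathbb P(S\le s)\le Cs^{\nu/2}$,
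$$\mathbb P(|Z|>t)\le C(\sqrt n/t)^\nu .\tag{1}$$

**The Euler sampler.** Let $X\sim\mu$ be the target, independent of $Z$. Set $X_t=(1-t)Z+tX$ and $v_t(x)=(\mathbb E[X\mid X_t=x]-x)/(1-t)$. The posterior mean is defined by Bayes' formula and is finite for every $\mu$. Given times $0<t_0<\dots<t_N<1$, we study the same sampler as Zhou et al. (2026):
$$Y_0\overset{d}{=}(1-t_0)Z,\qquad Y_{i+1}=Y_i+(t_{i+1}-t_i)\,v_{t_i}(Y_i).\tag{2}$$

**Noise coordinates.** Put $\sigma=(1-t)/t$, so that $X_t/t=U_\sigma:=X+\sigma Z$. Let $p_\sigma$ be the density of $U_\sigma$, and let $\hat x_\sigma(y)=\mathbb E[X\mid U_\sigma=y]$. For $w=(y,\sigma)\in\mathbb R^d\times(0,\infty)$ and $\bar x=(x,0)$, define
$$F(w)=c_{d,\nu}\!\int\!\frac{\mu(dx)}{|w-\bar x|^{n}},\quad G(w)=c_{d,\nu}\!\int\!\frac{\mu(dx)}{|w-\bar x|^{n-1}},\quad J(w)=c_{d,\nu}\!\int\!\frac{w-\bar x}{|w-\bar x|^{n}}\,\mu(dx).$$
Up to normalization, $J$ is the electric field of Xu et al. (2022, 2023). With $V=J/F$, we have
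$$p_\sigma(y)=\sigma^\nu F(w),\qquad V(w)=(y-\hat x_\sigma(y),\ \sigma),\qquad \sigma\le|V|\le G/F.\tag{3}$$
We call $a(w)=|V(w)|/\sigma\ge1$ the *speed*.

Suppose that $\sigma_{i+1}=(1-h)\sigma_i$. Dividing (2) by $t_{i+1}$ shows that $Y_0/t_0\overset d=\sigma_0Z$ and $Y_{i+1}/t_{i+1}=T_{\sigma_i}(Y_i/t_i)$, where
$$T_\sigma(y)=(1-h)y+h\hat x_\sigma(y),\qquad\text{that is,}\qquad \big(T_\sigma(y),(1-h)\sigma\big)=w-hV(w).\tag{4}$$
The sampling error is unchanged if $X$ and all the $\sigma_i$ are multiplied by the same constant.

## 3 Main results

### 3.1 Assumptions

Fix $N\ge2$ and $R>0$.

**Assumption 1.** The target satisfies $\mathbb P(|X|>R)\le1/N$.

**Assumption 2.** The noise levels $\sigma_i=(1-t_i)/t_i$ are geometric: $\sigma_i=\sigma_0(1-h)^i$. For a fixed constant $c_*\ge2$,
$$\sigma_0\ge NR,\qquad \Delta:=R/\sigma_N\ge N,\qquad \sigma_0/\sigma_N\le N^{c_*}.$$

It follows that $h\asymp(\log N)/N$. Schedule (i) of Zhou et al. (2026) is $\sigma_i=(N+1)^{c_0(1/2-i/N)}$. It satisfies Assumption 2 whenever $1\le R\le(N+1)^{c_0/2-1}$.

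### 3.2 Convergence theory and implications

For a grid as in Assumption 2, let $\mathsf{Err}_N$ be the supremum of $\mathsf{TV}(P_{Y_N},P_{X_{t_N}})$ over all targets satisfying Assumption 1. Define
$$\varepsilon_N=\begin{cases}N^{-\min\{1,\ \nu^2/(\nu+1)\}},&\nu\ge1,\\[2pt] \min\{1,\ \Delta^{1-\nu}N^{-1/(\nu+1)}\},&0<\nu<1.\end{cases}$$

**Theorem 1 (Upper bound).** *Under Assumption 2, there is a constant $C=C(\nu,c_*)$ such that*
$$\mathsf{Err}_N\le C\,d^4(\log N)^3\,\varepsilon_N.$$

**Theorem 2 (Lower bound).** *There are constants $c>0$ and $N_0$, depending only on $(d,\nu,c_*)$, such that under Assumption 2,*
$$\mathsf{Err}_N\ge c\,\varepsilon_N\qquad\text{for all }N\ge N_0.$$

We record some consequences.

- *The variance is not needed for first order.* The rate $\widetilde O(1/N)$ holds for all $\nu\ge\varphi\approx1.618$ and for no smaller $\nu$. We have not optimized the power of $d$. For $\nu\ge2$, the intermediate bound (10) gives $d^3$, as in Zhou et al. (2026).
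- *Poisson flow.* For $1\le\nu\le\varphi$ and fixed $d$, the number of steps needed for accuracy $\varepsilon$ is $\varepsilon^{-(\nu+1)/\nu^2}$, up to logarithms. The Cauchy source needs $\varepsilon^{-2}$ steps, whereas two augmented dimensions already give $\varepsilon^{-1}$.
- *Tails heavier than Cauchy.* For $\nu<1$ the error grows polynomially as the terminal noise is lowered. If $\Delta\ge N^{1/(1-\nu^2)}$, the worst-case error does not tend to zero.

These are worst-case statements. The hard targets in Theorem 2 are compactly supported and depend on $N$.

## 4 Related work

The closest result is that of Zhou et al. (2026). We use their sampler, their use of TV contraction to split the error, and their idea of changing variables only on a set where the Euler map is injective. Guan et al. (2026a) give Wasserstein bounds for $t$ sources under decay conditions on the target density. Guan et al. (2026b) give TV bounds under regularity assumptions on the velocity. For Gaussian sources, Li et al. (2024) obtain the rate $\widetilde O(d/N)$. We know of no earlier TV guarantee for (2) with $\nu\le2$, and of no lower bound whose order depends on $\nu$.

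Student's $t$ flows were developed by Pandey et al. (2024). Yang et al. (2026) allow every $\nu>0$, but they condition the velocity on a latent scale, which makes each trajectory a Gaussian-source flow. Cherkaoui et al. (2026) and Hammani and Boyer (2026) analyze stochastic samplers driven by stable noise.

Lemma 2 is a form of backward error analysis. Truncating an expansion after many terms by Cauchy estimates is classical (Neishtadt, 1984; Benettin and Giorgilli, 1994; Hairer and Lubich, 1997). Obzherin and Khrulkov (2026) compute the leading density defect of solvers for generative flows. Lemma 3 bounds the probability of reaching a bad set by a flux, as Berndl et al. (1995) do for Bohmian trajectories.

## 5 Technical novelty

This section is informal. At a point of speed $a$, one Euler step changes the density ratio by about $h^2a^2$, and all control is lost once $a\gtrsim1/h$. That event can have probability of order $h^\nu$. Paying for it at every step gives roughly $N^{1-\nu}$, which does not tend to zero for the Cauchy source.

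**Cancellation to all orders.** A large speed is caused by distant mass, whose field $J$ is nearly constant. Locally, the Euler map therefore resembles the one-dimensional map $s\mapsto s+h/F(s)$. This map preserves a density $f$ if every step sweeps the same $f$-mass, which is Abel's functional equation. The condition says that the average of $f$ over a step equals $F$ at the start of the step. We solve this linear equation approximately, in $d+1$ dimensions. Measured against the corrected density, the local error drops from $h^2a^2$ to $h^2a$.

**Paying once for fast trajectories.** A trajectory may enter the fast region many times. We enlarge that region to a length scale $\ell$ and discard its mass once. After that, we pay only for the flux into it. For $\nu>1$ and a speed threshold $M$, these two costs are about $(\ell/M)^\nu$ and $M^{1-\nu}/\ell$. They balance at $M=\ell^{1+\nu}$, where both equal $M^{-\nu^2/(\nu+1)}$. With $M\approx1/h$, this exceeds the ordinary error $h$ exactly when $\nu^2<\nu+1$.

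**Why the balance is sharp.** Take $d=1$, $\nu\ge1$ and $\sigma\asymp1$. An atom at distance $M$ drives a flux $M^{-\nu}$. Place $M/\ell$ atoms of mass $M^{-\nu}$ in this flux, at spacing $\ell$. A constant fraction of their mass crosses a gap, at speed $\ell^{1+\nu}=M$. A much lighter atom in each gap makes the Euler map fold there. The total mass affected is $M^{1-\nu}/\ell$.

## 6 Analysis

### 6.1 Preparation

Let $\rho=\rho(w)\ge\sigma$ be the distance from $w$ to $\operatorname{supp}(\mu)\times\{0\}$. Throughout, we write
$$u=hV(w),\qquad \lambda=u\cdot\nabla\log F(w).$$
Derivatives are taken in $w$ unless indicated otherwise.

**Lemma 1 (Field estimates).** *For every target, the following hold.*

*(a) $|\nabla\log F|$ and $|\nabla\log G|$ are at most $n/\rho$. Moreover, $\|\nabla^2\log F\|\le2n^2/\rho^2$ and $\nabla^2\log G\succeq-(n/\rho^2)I$.*

*(b) $\nabla V=B-V(\nabla\log F)^\top$, where $\operatorname{tr}B=1-\nu$ and $\|B\|_{\rm F}\le3n$.*

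*(c) If $nh\le1/6$, then*
$$(1-h)^\nu\det\nabla_yT_\sigma(y)=\big(1+O(n^2h^2)\big)\big(1+\lambda+O(n^2h|u|/\rho)\big).$$

*(d) $F$ and $V$ extend holomorphically to the ball of radius $\sigma/(20n)$ about $w$ in $\mathbb C^{d+1}$. On that ball, $|F|\le2F(w)$ and $|V|\le4|V(w)|$.*

The next lemma provides the cancellation. Its error term is linear in the speed.

**Lemma 2 (Corrected density).** *There is a universal $c_1\in(0,1/10)$ with the following property. For each integer $k\ge1$ there are smooth functions $(\tilde p_\sigma)_{\sigma>0}$ such that, on the set $\{y:nkh\,a(y,\sigma)\le c_1\}$, the map $T_\sigma$ is injective, $\det\nabla_y T_\sigma>0$, and*
$$|\tilde p_\sigma-p_\sigma|\le Cnha\,p_\sigma\le p_\sigma/2,\tag{5}$$
$$\big|(\tilde p_{(1-h)\sigma}\circ T_\sigma)\det\nabla_yT_\sigma-\tilde p_\sigma\big|\le C(n^2h^2a+e^{-k})\,p_\sigma.\tag{6}$$

These lemmas are proved in Appendices A.1 and A.2.

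### 6.2 Proof of Theorem 1

**Step 1: Parameters and blocks.** Set
$$k=\lceil2\log(1/h)\rceil,\qquad M=\frac{c_1}{4nkh},\qquad K=\frac M{\sqrt n},\qquad \ell=\Big(\frac Kn\Big)^{1/(1+\nu)}.$$
With $\tau=n^{5/2}kh$, we have
$$\ell^{1+\nu}=\frac{c_1}{4\tau},\qquad \tau\le \frac{Cn^{5/2}\log^2N}N,\qquad M\le CN\le C\Delta.\tag{7}$$
If $\ell<2$, then $\tau\ge c$, and the theorem is trivial because $\varepsilon_N\ge1/N$. We therefore assume $\ell\ge2$. In particular, $\tau\le c_1$ and $K\ge n\ell$.

Since $\int|\nabla p_{\sf base}|\le n$, the initial error satisfies
$$\mathsf{TV}(P_{\sigma_0Z},p_{\sigma_0})\le \mathbb P(|X|>R)+nR/\sigma_0\le 2n/N.$$
Split the steps into $O(\log N)$ consecutive blocks, in each of which $\sigma$ changes by a factor of at most two. Each block has at most $1/h$ steps. TV contracts under maps, so it suffices to bound the error of each block when started from the exact marginal.

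Fix a block and divide $X$ and $\sigma$ by its smallest noise level. Its levels now lie in $[1,2]$, and $\mathbb P(|X|>\Delta)\le1/N$.

**Step 2: A cutoff for the whole block.** Define
$$\Lambda=\begin{cases}1,&\nu>1,\\ \log N,&\nu=1,\\ \Delta^{1-\nu},&\nu<1,\end{cases}\qquad\qquad \Gamma=\sqrt n\,\Lambda\,K^{-(\nu-1)_+}.$$

**Lemma 3 (Cutoff).** *In this setting there is a continuous $\chi:\mathbb R^d\to[0,1]$ such that, for every $\sigma\in[1,2]$, we have $|V(\cdot,\sigma)|\le4M$ on $\{\chi>0\}$ and*
$$\int(1-\chi)p_\sigma\le\frac{C\Gamma}{n^{3/2}\ell},\qquad \int[\chi-\chi\circ T_\sigma]_+\,p_\sigma\le \frac{Chn\Gamma}{\ell},\qquad \int_{\chi>0}a\,p_\sigma\le C\sqrt n\,\Lambda.\tag{8}$$

The proof is in Appendix A.3. By the choice of $M$, Lemma 2 applies on $\{\chi>0\}$ at every level of the block. In particular, $\chi\tilde p_\sigma\ge0$.

**Step 3: The error of one block.** For finite measures, write $\mathsf D(P,Q)=(P-Q)_+(\mathbb R^d)$. This quantity satisfies the triangle inequality and does not increase under pushforward. It equals TV for probability measures.

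Consider a step $T=T_\sigma$ from $\sigma$ to $\sigma'=(1-h)\sigma$. We change variables on the open set $\{\chi>0\}$, where $T$ is injective:
$$\begin{aligned}
\mathsf D\big(T_\#(\chi\tilde p_\sigma),\chi\tilde p_{\sigma'}\big)
&=\int_{\chi>0}\big[\chi\tilde p_\sigma-(\chi\circ T)(\tilde p_{\sigma'}\circ T)\det\nabla T\big]_+\\
&\le\int[\chi-\chi\circ T]_+\,\tilde p_\sigma+\int_{\chi>0}\big|(\tilde p_{\sigma'}\circ T)\det\nabla T-\tilde p_\sigma\big|\\
&\le Ch\big(n\Gamma/\ell+n^{5/2}h\Lambda\big).
\end{aligned}$$
The last line uses (5), (6), (8) and $e^{-k}\le h^2$.

At both ends of the block, (5) and (8) give
$$\int|p_\sigma-\chi\tilde p_\sigma|\le C\big(\Gamma/\ell+n^{3/2}h\Lambda\big).$$
Summing over at most $1/h$ steps, we find that the error of the block is at most
$$C\big(n\Gamma/\ell+n^{5/2}h\Lambda\big).\tag{9}$$

**Step 4: Summing over blocks.** By (9) and Step 1,
$$\mathsf{Err}_N\le C\Lambda\log N\,\Big(\frac{n^{3/2}K^{-(\nu-1)_+}}{\ell}+\tau\Big).\tag{10}$$
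For $\nu\ge1$, the first term in parentheses equals
$$n^{5/2-\nu}\ell^{-\nu^2}\le Cn^{5/2-\nu}\tau^{\nu^2/(\nu+1)}.$$
For $\nu<1$, it is at most $Cn^{3/2}\tau^{1/(\nu+1)}$. Now use $\tau\le1$ and (7). At $\nu=1$ the extra logarithm in $\Lambda$ is offset by the exponent $1/2$ on $\tau$. In every case, $\mathsf{Err}_N\le Cn^4(\log N)^3\varepsilon_N$. ∎

### 6.3 Proof of Theorem 2

Rescale so that $\sigma_N=1$ and $R=\Delta$. Constants may now depend on $d$, and $N$ is large. The following lemma, proved in Appendix A.4, lets us start the last few steps from the exact marginal.

**Lemma 4 (Restart).** *Let $\mu$ be supported in $\{|x|\le\Delta\}$, and let $m$ be an index with $\sigma_m\le2$. If $\Phi=T_{\sigma_{N-1}}\circ\dots\circ T_{\sigma_m}$, then*
$$\mathsf{TV}(\Phi_\#p_{\sigma_m},p_1)\le2\,\mathsf{Err}_N+C/N.$$

Write $y^{(i)}=\Phi_i(y)$ for the trajectory that starts from $y$ at index $m$. Define
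$$\mathcal R_i(y)=\frac{p_{\sigma_{i+1}}(T_{\sigma_i}y)\,|\det\nabla T_{\sigma_i}(y)|}{p_{\sigma_i}(y)}.$$
For a closed set $\mathcal E$, the area formula gives, with no injectivity assumption,
$$\int_{\Phi_j(\mathcal E)}p_{\sigma_j}\le\int_{\mathcal E}p_{\sigma_m}(y)\prod_{m\le i<j}\mathcal R_i(y^{(i)})\,dy.\tag{11}$$
Suppose that the full product, with $j=N$, is at most $1-\theta$ on $\mathcal E$. Testing TV on $\Phi(\mathcal E)$ and applying Lemma 4 then yields
$$2\,\mathsf{Err}_N+C/N\ \ge\ \theta\int_{\mathcal E}p_{\sigma_m}.\tag{12}$$

Steps 1–4 treat $\nu\le\varphi$. In these steps, $m$ is the first index with $\sigma_m\le2$, so that $N-m\asymp1/h$.

**Step 1: The layered target.** Let $A$ be a large constant, to be chosen in Step 2. Set
$$\ell=(A/h)^{1/(1+\nu)},\qquad D=\begin{cases}\ell^{1+\nu},&\nu\ge1,\\ \min\{\Delta/(3\sqrt d),\ \ell^{1/(1-\nu)}\},&\nu<1.\end{cases}$$
Since $1/h=o(N)$, for large $N$ we have $\ell^{1+\nu}\le D\le\Delta/(3\sqrt d)$ and $D^{1-\nu}\le\ell$.

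Let $H_s$ be $(d-1)$-dimensional Lebesgue measure on the sheet $\{s\}\times[-D,D]^{d-1}$. When $d=1$, it is a unit atom at $s$. For a small constant $\gamma>0$, put
$$\mu_0=\gamma D^{1-n}\Big(\sum_{s\in\ell\mathbb Z,\ |s|\le D}H_s\ +\ \ell^{-1-\nu}\!\!\sum_{s\in\ell(\mathbb Z+1/2),\ |s|\le D}\!\!H_s\Big).$$
We call the sheets in the two sums *heavy* and *light*. The mass of $\mu_0$ is at most $C\gamma D^{1-\nu}/\ell\le1/2$. The target $\mu$ consists of $\mu_0$ and an atom at $3De_1$ carrying the remaining mass. It is supported in $\{|x|\le\Delta\}$.

Let $y\in[-D/2,D/2]^d$ and $\sigma\in[1,2]$. Writing $t=(\sigma^2+(y_1-s)^2)^{1/2}$, we have
$$\int|w-\bar x|^{-n}\,dH_s\asymp t^{-1-\nu},\qquad \int|w-\bar x|^{1-n}\,dH_s\le Ct^{-\nu}.$$
Hence the sheets contribute to $|J|$ at most
$$C\gamma D^{1-n}\Big(1+\sum_{1\le j\le4D/\ell}(j\ell)^{-\nu}\Big)\le C\gamma D^{1-n}.$$
The atom contributes order $D^{1-n}$ to both $-J_1$ and $|J|$. Fix $\gamma$ small enough that $-J_1\asymp|J|\asymp D^{1-n}$.

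Let $r(y_1)=1+\operatorname{dist}(y_1,\ell\mathbb Z)$. The nearest heavy sheet contributes order $D^{1-n}r^{-1-\nu}$ to $F$. The other sheets and the atom together contribute $O(D^{1-n}\ell^{-1-\nu})$. Therefore
$$F\asymp D^{1-n}r^{-1-\nu},\qquad -u_1\asymp|u|\asymp h\,r^{1+\nu}\le CA,\tag{13}$$
with constants that do not depend on $A$.

**Step 2: The Euler map folds at the light sheets.** For each light sheet with $|s|\le D/8$, consider the slab
$$[s-1,s]\times[-D/4,D/4]^{d-1}.$$
On this slab, $F\asymp\kappa:=D^{1-n}\ell^{-1-\nu}$ and $-u_1\asymp A$.

If the sheet were a full hyperplane, it would contribute exactly $c\kappa(\sigma^2+(y_1-s)^2)^{-(1+\nu)/2}$ to $F$. The missing part of the hyperplane and the rest of $\mu$ lie at distance at least $\ell/4$. By Lemma 1(a), they change $\nabla F$ by $O(\kappa/\ell)$. It follows that
$$\lambda=b(w)\,u_1\,(s-y_1)+O(A/\ell+h),\qquad b(w)\asymp1.$$
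Fix $A$ large enough that $\lambda\le-2$ on the face $y_1=s-1$. On the face $y_1=s$ we have $\lambda=o(1)$. From now on, constants may depend on $A$.

Every segment that crosses the slab in direction $e_1$ thus contains a point with $\lambda=-1$. By Lemma 1(a,b) and $|u|\le C$, the function $\lambda$ is $C$-Lipschitz on the slab. By Lemma 1(a,c), $\mathcal R_i\le C(|1+\lambda|+h)$ there.

Fix $\zeta\in(0,1)$, and let $\mathcal F_i$ be the set of points of the slabs at which $\mathcal R_i\le\zeta$. For large $N$, this compact set meets each crossing segment in length at least $c\zeta$. There are at least $cD/\ell$ slabs, so
$$\int_{\mathcal F_i}p_{\sigma_i}\ \ge\ c\zeta\,\kappa D^{d}/\ell\ \ge\ c\zeta\,h\,D^{1-\nu}/\ell\qquad(m\le i<N).\tag{14}$$

**Step 3: The other steps cannot undo the fold.** Consider a trajectory that lies in $[-D/4,D/4]^d$ at some index. Take the maximal run of consecutive indices around it on which the trajectory lies in $[-D/2,D/2]^d$.

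By (13), each step of the run increases $y_1$ by a bounded amount comparable to $|u|$. Since $r\ge1$ is $1$-Lipschitz, (13) also gives
$$\int_{y_1^{(i)}}^{y_1^{(i+1)}}r(t)^{-1-\nu}\,dt\asymp h.$$
There are $O(1/h)$ steps, and a full period of $r$ contributes at least a constant to this integral. So the run has total length $O(\ell)=o(D)$.

By (4), any step that ends in $[-D/2,D/2]^d$ has length $O(hD)=o(D)$. The run therefore cannot be entered or left, and it is the whole trajectory. In particular, the trajectory meets $O(1)$ slabs. Since $-u_1\ge c$ in a slab, it lies in $\mathcal F_i$ for only $O(1)$ indices $i$.

Along a step, the distance to the support stays above $\max\{1,\rho-|u|\}\ge c\rho$. Lemma 1(a) then gives
$$F(w-u)/F(w)\le\exp(-\lambda+C|u|^2/\rho^2).$$
We combine this with Lemma 1(c), the boundedness of $\lambda$, and $|1+\lambda|\le e^{\lambda+\lambda^2/2}$. The result is
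$$\mathcal R_i\le\exp\big(Ch^2+C|u|^2/\rho^2\big).$$
Here $\rho\ge c\,(1+\operatorname{dist}(y_1,\tfrac\ell2\mathbb Z))$ and $|u|^2\le C(y_1^{(i+1)}-y_1^{(i)})$. Hence $\sum_i|u|^2/\rho^2$ is at most a constant times the integral of $(1+\operatorname{dist}(t,\frac\ell2\mathbb Z))^{-2}$ over an interval of length $O(\ell)$. That integral is bounded. Consequently,
$$\prod_{i\in I}\mathcal R_i(y^{(i)})\le C_2\qquad\text{for every }I\subseteq\{m,\dots,N-1\},\tag{15}$$
where $C_2\ge1$ does not depend on $\zeta$.

**Step 4: Counting the damaged mass.** Take $\zeta=1/(2C_2)$, and set $\mathcal E_i=\Phi_i^{-1}(\mathcal F_i)$ and $\mathcal E=\bigcup_i\mathcal E_i$. By (15), the full product of the $\mathcal R_i$ is at most $1/2$ on $\mathcal E$.

Each $T_\sigma$ is $(1-h)y$ plus a bounded continuous map, so it is onto by Brouwer's theorem. Thus $\Phi_i(\mathcal E_i)=\mathcal F_i$, and (11) and (15) give
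$$\int_{\mathcal F_i}p_{\sigma_i}\le C_2\int_{\mathcal E_i}p_{\sigma_m}.$$
Each point lies in $O(1)$ of the sets $\mathcal E_i$. Summing (14) therefore shows that $\int_{\mathcal E}p_{\sigma_m}\ge cD^{1-\nu}/\ell$. By (12),
$$2\,\mathsf{Err}_N+\frac CN\ \ge\ \frac{cD^{1-\nu}}{\ell}\ \asymp\ \begin{cases}h^{\nu^2/(\nu+1)},&\nu\ge1,\\ \min\{1,\ \Delta^{1-\nu}h^{1/(\nu+1)}\},&\nu<1.\end{cases}$$
For $\nu\le\varphi$ the right side is at least $ch\asymp(\log N)/N$, so it absorbs $C/N$. This proves the theorem for $\nu\le\varphi$.

**Step 5: The case $\nu>\varphi$.** Let $X$ be uniform on $\{\pm e_1\}$, and put $\mathsf v_\sigma(y)=\operatorname{Var}(e_1\cdot X\mid U_\sigma=y)$. For $\sigma\in[1,2]$ and small $h$, the map $T_\sigma$ is a diffeomorphism, because $\nabla\hat x_\sigma$ is bounded. The one-step ratio $\mathcal R$ is then smooth in $(y,\sigma,h)$.

We have $U_{(1-h)\sigma}=T_\sigma(U_\sigma)+h(X-\hat x_\sigma(U_\sigma))$, and the last term is conditionally centered. For $g\in C_c^\infty$, Taylor's formula gives
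$$\int g(T_\sigma y)(\mathcal R-1)p_\sigma\,dy=\mathbb Eg(U_{(1-h)\sigma})-\mathbb Eg(T_\sigma U_\sigma)=\frac{h^2}2\int\partial_1^2g\ \mathsf v_\sigma p_\sigma+O(h^3).$$
Matching powers of $h$ shows that, locally uniformly,
$$\mathcal R=1+h^2\,\frac{\partial_1^2(\mathsf v_\sigma p_\sigma)}{2p_\sigma}+O(h^3).$$

On the first coordinate axis, $\mathsf v_1p_1$ is positive and tends to zero at both ends. Its second derivative is therefore negative at some point $y_*$. Hence $\mathcal R\le1-ch^2$ on a fixed neighborhood of $(y_*,1)$.

Take $N-m=\lfloor c'/h\rfloor$ with $c'$ small. Trajectories that start in a small fixed closed ball about $y_*$ stay in this neighborhood. So (12) holds with $\theta\ge ch$, and $\mathsf{Err}_N\ge ch-C/N\ge c/N$. ∎

## 7 Discussion

For Student's $t$ sources, the order of Euler sampling is set by the probability that a trajectory ever takes a step as long as the noise scale. Its worst-case value has exponent $\nu^2/(\nu+1)$ for $\nu\ge1$, which is where the golden ratio comes from.

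Several questions remain open. Lemma 2 uses a constant ratio between noise levels, and we do not know the rate on irregular grids. The proof also uses the explicit $t$ kernel, so it does not cover other sources with the same tail, such as stable laws of index other than one. Finally, the fold in Section 6.3 is caused by overly long steps. This suggests studying solvers that choose the step size separately for each trajectory.

## A Proofs of auxiliary lemmas

### A.1 Proof of Lemma 1

Since $n>1$ and $|w-\bar x|\ge\sigma$, all integrands and their derivatives are bounded uniformly in $x$, locally in $w$. We may therefore differentiate under the integral.

(a) For $\alpha\in\{n,n-1\}$, let $g_x(w)=-\alpha\log|w-\bar x|$. Then $|\nabla g_x|\le n/\rho$ and $\|\nabla^2g_x\|\le n/\rho^2$. The function $\log\int e^{g_x}d\mu$ has gradient $\mathbb E\nabla g_x$ and Hessian $\mathbb E\nabla^2g_x+\operatorname{Cov}(\nabla g_x)$, where $x$ has the law proportional to $e^{g_x}\mu$. The claims follow.

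(b) Take $B=\nabla J/F=I_{d+1}-n\,\mathbb E[\omega\omega^\top]$, where $\omega=(w-\bar x)/|w-\bar x|$ and the expectation is under the posterior. Its trace is $d+1-n=1-\nu$. Its Frobenius norm is at most $\sqrt{d+1}+n\le3n$.

(c) The Jacobian of $w\mapsto w-hV(w)$ is block triangular, with diagonal blocks $\nabla_yT_\sigma$ and $1-h$. By (b) and the rank-one determinant formula,
$$(1-h)\det\nabla_yT_\sigma=\det(I-hB)\,\big(1+\nabla\log F\cdot(I-hB)^{-1}u\big).$$
Since $h\|B\|\le1/2$, we have $\|(I-hB)^{-1}-I\|\le6nh$ and
$$\log\det(I-hB)=-h(1-\nu)+O(n^2h^2)=(1-\nu)\log(1-h)+O(n^2h^2).$$
Together with (a), this gives (c).

(d) Let $z\in\mathbb C^{d+1}$ with $|z|\le\sigma/(20n)$. Then $\sum_j(w+z-\bar x)_j^2=|w-\bar x|^2(1+\epsilon)$, where $|\epsilon|\le3|z|/|w-\bar x|$. With the principal branch,
$$|(1+\epsilon)^{-n/2}-1|\le2n|\epsilon|\le\frac{\sigma}{2|w-\bar x|}\le\frac12.$$
Integration gives $|F(w+z)-F(w)|\le F(w)/2$ and $|J(w+z)-J(w)|\le\sigma F(w)$. Thus $|V(w+z)|\le2(|V(w)|+\sigma)\le4|V(w)|$. ∎

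### A.2 Proof of Lemma 2

**Construction.** Define the average over one Euler step by
$$(\mathcal Ag)(w)=\int_0^1g\big(w-\theta hV(w)\big)\,d\theta.$$
Set
$$f=\sum_{j=0}^{k-1}(I-\mathcal A)^jF,\qquad E=(I-\mathcal A)^kF,\qquad \tilde p_\sigma(y)=\sigma^\nu f(y,\sigma).$$
The sum telescopes, so that
$$\mathcal Af=F-E.\tag{16}$$

**Size estimates.** Fix $w$ with $nkha\le c_1$. Put $r_0=\sigma/(20n)$ and $\eta=4|u|/r_0=80nha$. We take $c_1$ small enough that $2k\eta\le1/e$. Let $\|g\|_s$ be the supremum of $|g|$ on the complex ball of radius $s$ about $w$.

By Lemma 1(d), $h|V|\le\eta r_0$ on the ball of radius $r_0$. Suppose that $\delta\ge\eta r_0$ and $s+\delta\le r_0$. For holomorphic $g$ and $w'$ in the ball of radius $s$, the Schwarz lemma gives
$$|g(w'-\theta hV(w'))-g(w')|\le2\theta\,(\eta r_0/\delta)\,\|g\|_{s+\delta}.$$
Hence $\|(I-\mathcal A)g\|_s\le(\eta r_0/\delta)\|g\|_{s+\delta}$. Applying this $j$ times with $\delta=r_0/(2j)$ yields
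$$\|(I-\mathcal A)^jF\|_{r_0/2}\le2(2j\eta)^jF(w)\qquad(1\le j\le k).$$
Since $(2j\eta)^j\le2j\eta\,e^{1-j}$, we obtain
$$\|f-F\|_{r_0/2}\le C\eta F(w),\qquad \|E\|_{r_0/2}\le2e^{-k}F(w).$$
The first bound proves (5) when $c_1$ is small.

The ball of radius $r_0/4$ contains the segment $w_\theta=w-\theta u$, $0\le\theta\le1$. On this ball, Cauchy's estimates give
$$|f|\le CF(w),\qquad|\nabla f|\le CF(w)/r_0,\qquad|\nabla E|\le Ce^{-k}F(w)/r_0.\tag{17}$$

**The cancellation.** By Lemma 1(b), the derivative of $w\mapsto w-\theta hV(w)$ in the direction $u$ is $(1+\theta\lambda)u-\theta hBu$. Differentiating (16) in this direction gives
$$\lambda F-u\cdot\nabla E=-\int_0^1(1+\theta\lambda)\frac{d}{d\theta}f(w_\theta)\,d\theta-h\int_0^1\theta\,\nabla f(w_\theta)\cdot Bu\,d\theta.$$
After integration by parts, the first term on the right equals
$$f(w)-(1+\lambda)f(w-u)+\lambda\mathcal Af(w).$$
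Using (16) again, the terms $\lambda F$ cancel, and we are left with
$$f(w)-(1+\lambda)f(w-u)=\lambda E-u\cdot\nabla E+h\int_0^1\theta\,\nabla f(w_\theta)\cdot Bu\,d\theta.$$
By (17), $\|B\|\le3n$ and $|\lambda|\le nha$, the right side has absolute value at most $C(e^{-k}+n^2h^2a)F(w)$. Lemma 1(c) gives
$$(1-h)^\nu\det\nabla_yT_\sigma=1+\lambda+O(n^2h^2a)>0.$$
Multiplying by $\sigma^\nu$ and combining these two estimates proves (6).

**Injectivity.** Suppose that $y,y'$ lie in the stated set and $T_\sigma y=T_\sigma y'$. Then
$$|y-y'|=h|V(y,\sigma)-V(y',\sigma)|\le2c_1\sigma/n\le r_0.$$
By Lemma 1(a,b,d), we have $h\|\nabla V\|\le3nh+4nha(y,\sigma)\le7c_1<1$ on the segment joining the two points. So $|y-y'|\le7c_1|y-y'|$, and $y=y'$. ∎

### A.3 Proof of Lemma 3

Write $F_s=F(\cdot,s)$ and $G_s=G(\cdot,s)$. For $s\le s'$, split the integral defining $G_s$ at $|y-x|=\sqrt n\,s'$. Using $\sqrt{n+1}\le2\sqrt n$ and $(1+1/n)^{(n-1)/2}\le2$, we get
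$$G_s\le2\sqrt n\,s'F_s+2G_{s'}.\tag{18}$$
Define
$$\psi=\frac{G_K}{MF_\ell},\qquad\chi=(1-\psi)_+.$$

Let $s\le\ell$, so that $F_\ell\le F_s$. On $\{\psi<1\}$, inequality (18) with $s'=K$ gives $G_s\le4MF_s$. Taking $s=\sigma$ proves that $|V|\le4M$ there. Taking $s=\ell$, and applying (18) to the pair $(\sigma,\ell)$, gives
$$\psi G_\sigma\le2\sqrt n\,\ell\,\psi F_\sigma+8G_K\qquad\text{on }\{\psi<1\}.\tag{19}$$
We also use $F_\sigma\le p_\sigma\le2^\nu F_\sigma$ throughout.

**Localization.** Let $\xi=\ell\sqrt\Theta\,W'$, where $\Theta$ is uniform on $[1,2]$ and $W'\sim\mathcal N(0,I_d)$, independently of everything else. Put $\Omega=\mathbb R^d$ if $\nu>1$, and $\Omega=\{|y|\le2\Delta\}$ otherwise. We claim that, for $1\le s\le K$,
$$\int_\Omega G_s\le C\sqrt n\,\Lambda s^{-(\nu-1)_+},\qquad \mathbb P(U_\sigma\notin\Omega)+\mathbb P(U_\sigma+\xi\notin\Omega)\le\frac{C\Gamma}M.\tag{20}$$

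The kernel of $G_s$ is radially decreasing, so its integral over $\Omega$ is largest when $x=0$. Hence
$$\int_\Omega G_s\le s^{1-\nu}\,\mathbb E\big[(1+|Z|)\mathbf 1_{\{sZ\in\Omega\}}\big].$$
Integrating the tail bound (1), and using $K\le C\Delta\le CN^{c_*}$, gives the first claim.

The probabilities in the second claim vanish when $\nu>1$. For $\nu\le1$, we use (1) and Markov's inequality for $|\xi|^{1+\nu}$. Each probability is at most
$$\frac1N+C\Big(\frac{\sqrt n}\Delta\Big)^\nu+C\Big(\frac{\ell\sqrt n}{\Delta}\Big)^{1+\nu}.$$
Since $(\ell\sqrt n)^{1+\nu}\le M\le CN\le C\Delta$, this is at most $C\sqrt n\,\Delta^{1-\nu}/M\le C\Gamma/M$.

**The speed.** We have $a\,p_\sigma\le CG_\sigma$. Integrate this bound over $\Omega$, and use $a\le4M$ on $\{\chi>0\}\setminus\Omega$. By (20), this gives the third bound in (8).

**The discarded mass.** Let $\pi$ be the density of $\xi$, and let $q=p_\sigma*\pi$. We first show that
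$$q*\pi\le Cp_\ell=C\ell^\nu F_\ell.\tag{21}$$
Both $q*\pi$ and $p_\ell$ are laws of $X+\ell\sqrt{\Xi}\,W$ for an independent scalar $\Xi$.

- For $p_\ell$, we have $\Xi=1/S$. Its density is at least $ct^{-1-\nu/2}$ at every $t\ge2$.
- For $q*\pi$, we have $\Xi=(\sigma/\ell)^2/S+\Theta+\Theta'$, where $\Theta'$ is an independent copy of $\Theta$. Its density vanishes for $t<2$. For $t\ge2$ it is at most $\mathbb P\big((\sigma/\ell)^2/S\in[t-4,t-2]\big)\le Ct^{-1-\nu/2}$.

Comparing these densities proves (21).

Now fix $y$. By Markov's inequality, $q(y+\xi)\le10\,(q*\pi)(y)$ with probability at least $0.9$. Likewise, $|\xi|^2\le20n\ell^2$ with probability at least $0.9$. On the latter event, Lemma 1(a) and $K\ge n\ell$ give
$$G_K(y+\xi)\,G_K(y-\xi)\ge e^{-n|\xi|^2/K^2}G_K(y)^2\ge e^{-20}G_K(y)^2.$$
By the symmetry of $\xi$, we have $G_K(y+\xi)\ge e^{-10}G_K(y)$ with probability at least $0.45$. Together with (21), this shows that with probability at least $0.35$,
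$$\psi(y)\le C\,\frac{\ell^\nu}M\,\frac{G_K(y+\xi)}{q(y+\xi)}.$$
Truncate both sides at $1$, take the expectation in $\xi$, and integrate against $p_\sigma$. Since $U_\sigma+\xi$ has density $q$, (20) gives
$$\int\min\{1,\psi\}\,p_\sigma\le C\int\min\Big\{q,\frac{\ell^\nu}MG_K\Big\}\le\frac{C\ell^\nu\Gamma}M=\frac{C\Gamma}{n^{3/2}\ell}.\tag{22}$$
This is the first bound in (8).

**The flux.** By Lemma 1(a), $\log\psi$ is $(2n/\ell)$-Lipschitz. On $\{\psi<1\}$ we have $|T_\sigma y-y|\le hG_\sigma/F_\sigma\le4hM\le\ell/(2n)$. Therefore
$$[\chi-\chi\circ T_\sigma]_+\le\mathbf 1_{\{\psi<1\}}[\psi\circ T_\sigma-\psi]_+\le\frac{Cnh}\ell\,\mathbf 1_{\{\psi<1\}}\frac{\psi G_\sigma}{F_\sigma}.$$
Use (19) on $\Omega$ and $G_\sigma\le4MF_\sigma$ off $\Omega$. This gives
$$\int[\chi-\chi\circ T_\sigma]_+\,p_\sigma\le\frac{Cnh}\ell\Big(\sqrt n\,\ell\int\min\{1,\psi\}p_\sigma+\int_\Omega G_K+M\,\mathbb P(U_\sigma\notin\Omega)\Big).$$
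By (20) and (22), the bracket is at most $C\Gamma$. This is the second bound in (8). ∎

### A.4 Proof of Lemma 4

Put $j=N-m$ and $s=\sigma_m=(1-h)^{-j}\in[1,2]$. Extend the geometric grid to negative indices. Let $\Phi_{i\to i'}$ be the composed Euler map for $\mu$, and let $q_i$ be the law of $\sigma_iZ$.

Both $X$ and $X/s$ satisfy Assumption 1. After multiplication by $s$, the sampler for $X/s$ is the sampler for $X$ on the indices $-j,\dots,m$. Hence
$$\mathsf{TV}\big((\Phi_{0\to N})_\#q_0,\ p_1\big)\le\mathsf{Err}_N,\qquad \mathsf{TV}\big((\Phi_{-j\to m})_\#q_{-j},\ p_{\sigma_m}\big)\le\mathsf{Err}_N.$$
By contraction and the triangle inequality, it remains to show that
$$\mathsf{TV}\big((\Phi_{-j\to0})_\#q_{-j},\ q_0\big)\le C/N.$$

Let $\sigma\ge\sigma_0\ge N\Delta$. We have $|\hat x_\sigma|\le\Delta$. The Jacobian of $\hat x_\sigma$ is the posterior covariance between $X$ and the gradient of the log-kernel, so $\|\nabla\hat x_\sigma\|\le n\Delta/\sigma\le n/N$. By (4),
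$$\frac{T_\sigma(\sigma z)}{(1-h)\sigma}=z+g(z),\qquad |g|+\|\nabla g\|\le Ch/N.$$
This map is a diffeomorphism, and $\log p_{\sf base}$ is $n$-Lipschitz. Hence, uniformly in $z$,
$$\frac{p_{\sf base}(z+g(z))\det(I+\nabla g(z))}{p_{\sf base}(z)}=1+O(h/N).$$
It follows that $\mathsf{TV}((T_{\sigma_i})_\#q_i,q_{i+1})\le Ch/N$ for $i<0$. Summing over the $j\le1/h$ steps completes the proof. ∎

## References

- Albergo, M. S. and Vanden-Eijnden, E. (2023). Building normalizing flows with stochastic interpolants. *ICLR*.
- Benettin, G. and Giorgilli, A. (1994). On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.* 74.
- Berndl, K., Dürr, D., Goldstein, S., Peruzzi, G. and Zanghì, N. (1995). On the global existence of Bohmian mechanics. *Comm. Math. Phys.* 173.
- Cherkaoui, H., Halconruy, H. and Ocello, A. (2026). Do heavy tails help diffusion? On the subtle trade-off between initialization and training. arXiv:2605.13175.
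- Guan, Y., Balasubramanian, K. and Ma, S. (2026a). Mirror flow matching with heavy-tailed priors for generative modeling on convex domains.
- Guan, Y., Balasubramanian, K. and Ma, S. (2026b). Total variation rates for Riemannian flow matching. arXiv:2602.05174.
- Hairer, E. and Lubich, C. (1997). The life-span of backward error analysis for numerical integrators. *Numer. Math.* 76.
- Hammani, I. and Boyer, C. (2026). From global to tail convergence: Dynamics of α-stable score-based generative models. arXiv:2610.19773.
- Li, G., Wei, Y., Chi, Y. and Chen, Y. (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.
- Liu, X., Gong, C. and Liu, Q. (2023). Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*.
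- Neishtadt, A. I. (1984). The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* 48.
- Obzherin, E. and Khrulkov, V. (2026). Density-level backward error for low-NFE generative flows. arXiv:2610.29475.
- Pandey, K. et al. (2024). Heavy-tailed diffusion models. arXiv preprint.
- Xu, Y., Liu, Z., Tegmark, M. and Jaakkola, T. (2022). Poisson flow generative models. arXiv:2209.11178.
- Xu, Y., Liu, Z., Tian, Y., Tong, S., Tegmark, M. and Jaakkola, T. (2023). PFGM++: Unlocking the potential of physics-inspired generative models. arXiv:2302.04265.
- Yang, Z., Wang, Y., Kawaguchi, K., Braverman, V. and Cao, H. (2026). Heavy-tailed flow matching via random clocks. arXiv:2607.13841.
- Zhou, Y., Zheng, L., Chen, Y. and Li, G. (2026). Flow matching from non-Gaussian sources: A theory of efficient sampling. arXiv:2611.26407.
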